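# On Approximate Translations between ML Models: Average-Case Lower Bounds for Random Forests and Boosted Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study whether known separations between ML models over Boolean variables survive when a translation may misclassify some instances. We give a linear classifier over $n$ variables with $K$-bit weights, where $K=n^{\Omega(1)}$, and an explicit distribution over its instances. Under this distribution, the best random forest with at most $s\le 2^K$ nodes agrees with the classifier with probability $\frac12+\frac{\log_2 s}{2K}+O(\frac{\log K}{K})$. Thus a random forest needs exponential size to beat a coin flip by a constant on some boosted tree made of stumps. On two independent instances from this distribution, every boosted tree with at most $2^{K^{1/3}}$ nodes and arbitrary real weights disagrees with a network that has two hidden neurons with probability at least $\frac14-o(1)$. These results are average-case versions, with optimal error rates, of theorems of Goldmann, Håstad and Razborov and of Sherstov. They rest on a symmetrization argument that tolerates errors, which we derive from the recently proved Gotsman–Linial bound.

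## 1 Introduction

Many algorithms for eXplainable AI (XAI) are tied to one ML model. To use such an algorithm on a predictor from another model, one can translate the predictor first. De Colnet and Marquis [2023] determined, for eleven classes of binary classifiers, when an equivalence-preserving translation of polynomial size exists. In their map, boosted trees (BT) are exponentially more succinct than random forests (RF), and neural networks are exponentially more succinct than boosted trees.

Translations used in practice seldom preserve equivalence. One usually fits a *surrogate* to the predictor and measures its *fidelity*, the probability that the two agree on a random instance [Guidotti *et al.*, 2019]. An exact separation says little about surrogates, since it may be caused by a negligible fraction of the instances. The question addressed here is *whether the separations remain when the output predictor only has to be faithful on most of the data*.

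For example, suppose that a boosted tree has been learned and that only an explainer for random forests is available. Is there always a small forest with fidelity 99%, or at least 51%? The forest may depend on the data distribution, and no limit is put on the time spent finding it. Correlation arguments, which underlie the exact separation, do not answer this. If no tree has correlation above $\delta$ with the target, then a vote of an odd number $m$ of trees with error $\varepsilon$ satisfies $(1-\varepsilon)-\varepsilon m\le\delta m$, which is vacuous once $m\ge1/\varepsilon$. Some exact lower bounds do collapse when errors are allowed (see Section 6).

We show that the answer is negative. We construct a linear classifier $lin$ with $K$-bit weights over $n=K^{O(1)}$ variables, and a distribution $\mu$ that can be sampled efficiently. Our contributions are as follows.

- In Section 3, we prove that the smallest random forest with error at most $\varepsilon\le\frac12$ on $lin$ under $\mu$ has $2^{(1-2\varepsilon)K+O(\log K)}$ nodes (Proposition 6). The depth of the trees is unrestricted. The bound is attained by dropping the small weights of $lin$ and cloning stumps. The lower bound extends to boosted trees with at most $2^K$ nodes and integer weights of bounded magnitude (Proposition 4).
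- In Section 4, we consider Boolean combinations of $h$ independent copies of $lin$. Under $\mu^h$, a boosted tree with at most $2^{K^{1/3}}$ nodes and *arbitrary real weights* does no better than the best parity of the copies or its negation, up to $O(h^2K^{-1/3})$ (Proposition 7). For the conjunction of two copies, such boosted trees have error at least $\frac14-o(1)$, and so do all polynomial threshold functions of degree $o(\sqrt K)$ (Proposition 8).
- In Section 5, we prove the property of low-degree polynomials from which both results follow. It uses the bound on the average sensitivity of polynomial threshold functions established in [OpenAI, 2026].

The results have two restrictions. The distribution $\mu$ is designed to be hard, and its variables are correlated. Moreover, the bounds are asymptotic: we take $n=12K^{351}$ and do not optimize this exponent. Related work is discussed in Section 6, and consequences for XAI in Section 7.

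## 2 Preliminaries

Logarithms are in base 2. We write $O(a)$ for a quantity of either sign whose absolute value is at most an absolute constant times $a$. We set $\mathrm{sgn}(t)=1$ if $t\ge0$ and $\mathrm{sgn}(t)=-1$ otherwise. For a point $z$ of a Boolean cube, $z^i$ is $z$ with coordinate $i$ flipped. Norms are Euclidean.

### 2.1 Classifiers

**Tree-based models.** A decision tree tests one Boolean variable at each internal node, and no variable twice on a path. An ensemble $T_1,\dots,T_m$ of trees with numerical leaves has *score* $\sum_iT_i(x)$, and maps $x$ to 1 if and only if the score is nonnegative. It is a *random forest* (RF) when all leaves are labelled by $\pm1$, a *boosted tree* (BT) when the leaves of $T_i$ are labelled by $\pm w_i$, and a *boosted regression tree* (BRT) in general.

**Network classifiers.** A *Boolean multilayer perceptron* (BMP) is a layered circuit of linear threshold gates. A *binarized neural network* (BNN) is one whose weights are $\pm1$.

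The size $|C|$ of a classifier counts its nodes or edges and the bits of its weights. Polynomial-time exact translations exist in both directions between BT and BRT, and between BMP and BNN [de Colnet and Marquis, 2023].

### 2.2 Approximate Translations

The *fidelity* of $C$ to $C'$ under a distribution $\mu$ is $\Pr_{x\sim\mu}[C(x)=C'(x)]$. The *error* is one minus the fidelity.

There is an *approximate translation* from a class $\mathcal C'$ to a class $\mathcal C$, written $\mathcal C\le_a\mathcal C'$, when the following holds. For every $\varepsilon>0$ there is a polynomial $q$ such that, for every $C'\in\mathcal C'$ and every distribution, some $C\in\mathcal C$ with $|C|\le q(|C'|)$ has error at most $\varepsilon$. An exact polynomial-space translation is a special case, so $\mathcal C\not\le_a\mathcal C'$ is stronger than a succinctness separation.

### 2.3 Polynomials

Polynomials have real coefficients. We use two standard facts [O'Donnell, 2014]. If $f$ has degree at most $d$ on a Boolean cube, then

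$$\sum_{\text{edges }\{z,z'\}}(f(z)-f(z'))^2\le 2d\sum_z f(z)^2. \tag{1}$$

If $f$ takes values $\pm1$ and $z$ is uniform, then for some constant $a\in\{-1,1\}$,

$$\Pr[f(z)\ne a]\le\sum_i\Pr[f(z)\neq f(z^i)]. \tag{2}$$

We also use the asymptotic form of a conjecture of Gotsman and Linial [1994]. Since its proof is recent, we recall it in the appendix.

**Proposition 1.** [OpenAI, 2026] *Let $Q$ be a polynomial of degree at most $d$ on $\{0,1\}^N$. For uniform $z$ and $i$, we have $\Pr[\mathrm{sgn}\,Q(z)\ne\mathrm{sgn}\,Q(z^i)]\le 8d/\sqrt N$.*

## 3 Approximate Translations between Tree-Based Models

From now on, $K$ is a sufficiently large power of 2 and $M=K^{350}$.

### 3.1 A Classifier and a Distribution

The set $X$ of variables consists of $K$ *blocks* $X_0,\dots,X_{K-1}$ of $12M$ variables each. Let $|x|_k$ be the number of variables of $X_k$ set to 1 by $x$, and let

$$\ell(x)=\sum_{k=0}^{K-1}2^k\big(|x|_k-6M\big).$$

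The classifier $lin$ maps $x$ to 1 if and only if $\ell(x)\ge0$. It has a representation of size $K^{O(1)}$ in BT, with one stump of weight $2^k$ for each variable of $X_k$.

A *seed* $\omega$ consists of *carries* $c_0,\dots,c_{K-2}\in\{1,\dots,M\}$ and an ordering of each block, all chosen uniformly and independently. We set $c_{-1}=c_{K-1}=0$. For $e\in\mathbb Z^K$ with entries in $[-M,M]$, the assignment $x_\omega(e)$ sets to 1 exactly the first

$$6M+2c_k-c_{k-1}+e_k$$

variables of $X_k$, for every $k$. The carries telescope, so $\ell(x_\omega(e))=\sum_k2^ke_k$.

Let $u_0,\dots,u_{K-1}$ be the unit vectors of $\mathbb Z^K$ and let $x_k^{\pm}=x_\omega(\pm u_k)$. The assignments $x_k^+$ and $x_k^-$ differ on two variables, and $\ell(x_k^\pm)=\pm2^k$. A *boundary pair* $(x^+,x^-)$ is the pair $(x_k^+,x_k^-)$ for a random seed and a uniform *scale* $k\in\{0,\dots,K-1\}$. The distribution $\mu$ draws a boundary pair and returns one of its two members uniformly. Both classes of $lin$ thus have probability $\frac12$.

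Deep nodes are rarely reached under $\mu$, which lets us replace trees by polynomials.

**Proposition 2.** *Let $1\le d\le3K$, and consider an ensemble with $s$ nodes over $h$ disjoint copies of $X$. Replace every internal node at depth $d$ by a leaf labelled by 0. The new score is a polynomial of degree at most $d$. Under $\mu^h$, it differs from the old score with probability at most $s(3/4)^d$.*

*Proof.* The new score is a weighted sum of products of at most $d$ literals. Condition on the carries, the scales and the classes. The blocks are then independent, and each is uniform given its number of ones. Each has at most $8M+1$ ones and at most $8M+1$ zeros. Given the previous tests on a path, each of the first $d$ tests therefore has a prescribed outcome with probability at most $(8M+1)/(12M-d)\le3/4$. A union bound over the nodes at depth $d$ concludes the proof. ∎

All our lower bounds come from the next proposition, which is proved in Section 5.

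**Proposition 3.** *Let $p$ be a polynomial of degree at most $d$, with $1\le d\le 3K$, that has no zero on $\{0,1\}^X$. Let $(x^+,x^-)$ be a boundary pair.*

*(a) If $1\le|p|\le W$ on $\{0,1\}^X$, then $\Pr[p(x^+)p(x^-)<0]\le(\log W+1)/K$.*

*(b) Whatever the range of $p$, the numbers $|p(x^+)|$ and $|p(x^-)|$ are within a factor $1.1$ of each other, except with probability $O((d^2+\log K)/K)$.*

By (a), each scale at which a polynomial detects the boundary costs it one bit of precision. By (b), even a polynomial of unlimited precision can typically change only its sign across the boundary.

### 3.2 Comparing BT and RF

**Proposition 4.** *Let $C$ be an ensemble $T_1,\dots,T_m$ with at most $2^K$ nodes and integer leaves. Let $W\ge\max(1,\sum_i\max_x|T_i(x)|)$. Then a boundary pair satisfies $C(x^+)\ne C(x^-)$ with probability at most $(\log W+3)/K$, and the fidelity of $C$ to $lin$ under $\mu$ is at most*

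$$\frac12+\frac{\log W+3}{2K}.$$

*Proof.* Apply Proposition 2 with $d=3K$, and let $p$ be twice the new score plus one. The values of $p$ are odd integers, so $1\le|p|\le3W$. Except with probability $2(27/32)^K$, the sign of $p$ gives the prediction of $C$ on both $x^+$ and $x^-$. By Proposition 3(a),

$$\Pr[C(x^+)\ne C(x^-)]\le\frac{\log(3W)+1}{K}+2(27/32)^K\le\frac{\log W+3}{K}.$$

When $C(x^+)=C(x^-)$, the classifier $C$ is right on exactly one member of the pair. The bound on the fidelity follows. ∎

The simplest translation matches this bound.

**Proposition 5.** *For every integer $1\le b\le K$, some random forest of stumps with at most $36M2^b$ nodes has fidelity at least $\frac12+\frac{b-\log M}{2K}$ to $lin$ under $\mu$. For $b=K$, it is equivalent to $lin$.*

*Proof.* Let $a=K-b$. For each $k\ge a$ and each $v\in X_k$, take $2^{k-a}$ copies of the stump that returns $2v-1$. If $a=0$, the score is $2\ell$. Otherwise, by telescoping, the score on $x_k^\pm$ is $-2c_{a-1}$ for $k<a$, and $2(-c_{a-1}\pm2^{k-a})$ for $k\ge a$. The forest is thus right on every $x_k^-$, and on $x_k^+$ whenever $k\ge a+\log M$. ∎

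Propositions 4 and 5 together give our first main result.

**Proposition 6.** *For $1\le s\le2^K$, the best fidelity to $lin$ under $\mu$ of a random forest with at most $s$ nodes is*

$$\frac12+\frac{\log s}{2K}+O\Big(\frac{\log K}{K}\Big).$$

*For $0\le\varepsilon\le\frac12$, the smallest random forest with error at most $\varepsilon$ has $2^{(1-2\varepsilon)K+O(\log K)}$ nodes. Hence* RF $\not\le_a$ BT.

*Proof.* For a forest with at most $s\le2^K$ nodes, Proposition 4 applies with $W=s$. This bounds the fidelity. It also shows that error at most $\varepsilon$ requires $\log s\ge(1-2\varepsilon)K-3$, an inequality that is trivial when $s>2^K$.

Conversely, for the first claim use Proposition 5 with $b=\lfloor\log(s/(36M))\rfloor$, or a constant classifier if $b<1$. For the second, use it with $b=\min(K,\lceil(1-2\varepsilon)K\rceil+\log M)$. ∎

## 4 Approximate Translations from Network Classifiers

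We now put no restriction on the weights of the trees. Let $g:\{-1,1\}^h\to\{-1,1\}$. The classifier $net_g$, over $h$ disjoint copies of $X$, maps $(x_1,\dots,x_h)$ to 1 if and only if $g(\mathrm{sgn}\,\ell(x_1),\dots,\mathrm{sgn}\,\ell(x_h))=1$. When $g$ is a threshold function, $net_g$ is a perceptron with $h$ hidden neurons. Let

$$\nu(g)=\max_{S\subseteq\{1,\dots,h\}}\Big|\mathbb E_\sigma\Big[g(\sigma)\prod_{i\in S}\sigma_i\Big]\Big|,$$

where $\sigma$ is uniform. The best agreement of $g$ with a parity or its negation is $\frac12+\frac{\nu(g)}2$.

**Proposition 7.** *Let $p$ be a polynomial of degree at most $d$, with $1\le d\le3K$. Under $\mu^h$, the fidelity to $net_g$ of the classifier "$p\ge0$" is at most*

$$\frac12+\frac{\nu(g)}2+O\Big(\frac{h^2(d^2+\log K)}K\Big).$$

*The fidelity of every ensemble with real leaves and at most $2^{K^{1/3}}$ nodes is at most $\frac12+\frac{\nu(g)}2+O(h^2K^{-1/3})$.*

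*Proof.* The second claim follows from the first and Proposition 2, with $d=\lceil3K^{1/3}\rceil$. For the first, let $\delta=(d^2+\log K)/K$. By adding a small positive constant to $p$, we may assume that $p(x)+p(x')\ne0$ for all assignments $x,x'$, equal or not. This does not change the classifier.

Suppose first that $h=2$. Draw independent boundary pairs $(x^+,x^-)$ and $(y^+,y^-)$, and form the matrix

$$\begin{pmatrix}p(x^+,y^+)&p(x^+,y^-)\\ p(x^-,y^+)&p(x^-,y^-)\end{pmatrix}.$$

With $y^\pm$ fixed, apply Proposition 3(b) to $p(\cdot,y^+)$, to $p(\cdot,y^-)$, and to their sum. With $x^\pm$ fixed, apply it to $p(x^+,\cdot)$. Except with probability $O(\delta)$, two things hold:

- the four entries have absolute values in $[\alpha,1.4\alpha]$ for some $\alpha>0$, as $1.1^3<1.4$;
- the absolute values of the two row sums are within a factor $1.1$ of each other.

If the product of the entries were negative, one row would have equal signs and the other opposite signs. Their sums would have absolute values at least $2\alpha$ and at most $0.4\alpha$, a contradiction. So the product is positive except with probability $O(\delta)$.

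For general $h$, draw independent boundary pairs $(y_i^+,y_i^-)$ for $1\le i\le h$, and let $G(\sigma)=\mathrm{sgn}\,p(y_1^{\sigma_1},\dots,y_h^{\sigma_h})$. The fidelity is the expectation of $\Pr_\sigma[G(\sigma)=g(\sigma)]$. Let $G_i(\sigma)=G(\sigma)G(\sigma^i)$ and $\gamma_{ij}=\Pr_\sigma[G_i(\sigma)\neq G_i(\sigma^j)]$. We have $\gamma_{ii}=0$. For $i\ne j$, fixing all other copies and using the case $h=2$ gives $\mathbb E\gamma_{ij}=O(\delta)$.

By (2), $G_i$ differs from a constant $a_i$ with probability at most $\sum_j\gamma_{ij}$. Let $S=\{i:a_i=-1\}$. The function $G(\sigma)\prod_{j\in S}\sigma_j$ changes when $\sigma_i$ is flipped exactly when $G_i(\sigma)\ne a_i$. By (2) again, $G$ differs from $\prod_{j\in S}\sigma_j$ or from its negation with probability at most $\sum_{i,j}\gamma_{ij}$. Hence $\Pr_\sigma[G=g]\le\frac12+\frac{\nu(g)}2+\sum_{i,j}\gamma_{ij}$. Taking expectations concludes the proof. ∎

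For fixed $h$, the main term is attained by an ensemble of polynomial size: expand $\pm\prod_{i\in S}\ell(x_i)$ for the best $S$, and use one tree per monomial. The conjunction of two inputs has $\nu=\frac12$, which gives our second main result.

**Proposition 8.** *The function $lin(x)\wedge lin(y)$ is computed by a perceptron with two hidden neurons and size $K^{O(1)}$. Under $\mu^2$, the following classifiers have error at least $\frac14-o(1)$ on it:*

- *every polynomial threshold function of degree $o(\sqrt K)$;*
- *every tree ensemble with real leaves and at most $2^{K^{1/3}}$ nodes.*

The constant $\frac14$ cannot be improved by choosing other linear classifiers $f,f'$ or another distribution. Indeed, the classifiers $0$, $f$, $f'$ and $f\leftrightarrow f'$ are polynomial threshold functions of degree at most 2, and they disagree with $f\wedge f'$ on disjoint sets.

With more neurons, the error approaches $\frac12$. For the majority of an odd number $h$ of inputs we have $\nu\le1/\sqrt h$, because the mean is zero and every other Fourier coefficient is at most the influence of a variable in absolute value. For $h=\Theta(K^{2/15})$, Proposition 7 bounds the fidelity of the ensembles above by $\frac12+O(K^{-1/15})$.

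## 5 Polynomials near the Decision Boundary

In this section, we prove Proposition 3. Fix $p$ and $d$ as in its statement, and let

$$\rho=K^6,\qquad L=K^{11},\qquad \tau=K^{-40},\qquad N=K^{320}.$$

Classical symmetrization [Minsky and Papert, 1969] replaces $p$ by an average. This fails when errors are allowed, because a few instances on which $p$ is huge may dominate the average. We show that an average over a small random window is, with high probability, close to the individual values of $p$. This gives one univariate polynomial per scale. We then follow the roots of these polynomials from one scale to the next.

### 5.1 Stability

Call two vectors $v,v'$ *close* when $\|v-v'\|^2\le\tau(\|v\|^2+\|v'\|^2)$. The ratio of two close nonzero reals is $1+O(K^{-20})$.

**Proposition 9.** *Let $F$ be a vector-valued map on $\{0,1\}^N$ whose coordinates are polynomials of degree at most $d\le 3K$. For uniform $z$ and $i$, the vectors $F(z)$ and $F(z^i)$ are close except with probability $O(K^{-39})$.*

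*Proof.* Let $H=N^{1/4}=K^{80}$. Draw $z$ and distinct coordinates $i_1,\dots,i_H$ uniformly. Define

$$Q_1(z)=\|F(z)-F(z^{i_1})\|^2-\tau\big(\|F(z)\|^2+\|F(z^{i_1})\|^2\big),\qquad Q_{j+1}(z)=Q_j(z)+Q_j(z^{i_{j+1}}).$$

We must bound $\Pr[Q_1(z)>0]$. Given $i_1,\dots,i_j$, the function $Q_j$ is a polynomial of degree at most $2d$ in the other $N-j$ coordinates, and $i_{j+1}$ is uniform among them. If $Q_j(z)>0\ge Q_{j+1}(z)$, then $Q_j(z^{i_{j+1}})<0$. By Proposition 1, this has probability $O(d/\sqrt N)$. Hence

$$\Pr[Q_1(z)>0]\le\Pr[Q_H(z)>0]+O(dH/\sqrt N).$$

Consider the subcube through $z$ spanned by $i_1,\dots,i_H$, and let $\Sigma$ be the sum of $\|F\|^2$ over its vertices. We have $Q_H(z)>0$ exactly when the squared differences of $F$ along the edges of direction $i_1$ sum to more than $\tau\Sigma$. By (1), the sum over all edges is at most $2d\Sigma$, so at most $2d/\tau$ directions have this property. Given the subcube, $i_1$ is uniform among its $H$ directions. Therefore $\Pr[Q_1(z)>0]\le 2d/(\tau H)+O(dH/\sqrt N)=O(K^{-39})$. ∎

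### 5.2 Reduction to One Variable

We first show that $p$ hardly notices an exchange between adjacent blocks that preserves $\ell$.

**Proposition 10.** *Let $0\le k\le K-2$, let $e\in\mathbb Z^K$ have entries in $[-L,L]$, and let $e'=e+2u_k-u_{k+1}$. Then $p(x_\omega(e))$ and $p(x_\omega(e'))$ are close except with probability $O(K^{-30})$.*

*Proof.* In $x_\omega(e)$, group the first $2N$ zeros of $X_k$ into $N$ consecutive pairs, and take the last $N$ ones of $X_{k+1}$. *Move $i$* sets the $i$th pair to 1 and the $i$th of these ones to 0. For $z\in\{0,1\}^N$, let $x[z]$ result from making the moves $i$ with $z_i=1$.

For each seed, $z\mapsto p(x[z])$ has degree at most $d$. Draw $(z,i)$ uniformly subject to $z_i=0$. As closeness is symmetric, Proposition 9 shows that $p(x[z])$ and $p(x[z^i])$ are close except with probability $O(K^{-39})$.

Now fix the carries, $z$ and $i$, and leave the orderings random. Let $\omega'$ be $\omega$ with $c_k$ increased by the number of ones of $z$ (the definition of $x_{\omega'}$ still makes sense). The pairs $(x[z],x[z^i])$ and $(x_{\omega'}(e),x_{\omega'}(e'))$ have the same law, since both are uniform on the same orbit under permutations within blocks. Finally, shifting $c_k$ by at most $N$ changes its law by at most $N/M=K^{-30}$ in total variation. ∎

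We turn to symmetrization. Fix a seed and a scale $k$. Let $B$ be the set of variables of $X_k$ that are 1 in $x_\omega(-Lu_k)$, and let the *window* $A$ consist of the next $2L$ variables of $X_k$. For $Y\subseteq A$, let $\varphi(Y)$ be the value of $p$ on the assignment obtained from $x_\omega(-Lu_k)$ by setting $Y$ to 1.

The average of a monomial of degree $j$ over the subsets of size $L+t$ is a polynomial of degree $j$ in $t$. So there is a univariate polynomial $P_k$ of degree at most $d$, depending on the seed, such that

$$P_k(t)=\mathbb E_{Y\subseteq A,\ |Y|=L+t}\,[\varphi(Y)]\qquad\text{for all integers }|t|\le L.$$

**Proposition 11.** *For each $k$ and each integer $|t|\le L$, we have $|p(x_\omega(tu_k))-P_k(t)|\le K^{-2}|P_k(t)|$ except with probability $O(K^{-14})$.*

*Proof.* The claim is trivial for $|t|=L$, so assume $|t|<L$. For distinct $a,b\in A$, let $v_{ab}$ be the vector $(\varphi(Y\cup\{a\}))_Y$, where $Y$ ranges over the subsets of $A\setminus\{a,b\}$ of size $L+t-1$.

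Fix two positions in the window, and let $a,b$ be the variables at these positions. Condition on the carries, on the orderings of the other blocks, and on $A'=A\setminus\{a,b\}$. For $S\subseteq X_k\setminus A'$, let $F(S)$ be the vector, indexed by $Y$ as above, of the values of $p$ when the ones of $X_k$ are $S\cup Y$. Then $v_{ab}=F(B\cup\{a\})$ and $v_{ba}=F(B\cup\{b\})$.

The triple $(B,a,b)$ is uniform in $X_k\setminus A'$ given the size of $B$, so it can be generated as follows. Choose uniformly $N$ disjoint ordered pairs of variables, and a set $B_0$ of $|B|+1-N$ other variables. Let $z\in\{0,1\}^N$ select one variable in each pair, and let $S_z$ be $B_0$ together with the selected variables. For uniform $z$ and $i$, the pair $(S_z,S_{z^i})$ has the law of $(B\cup\{a\},B\cup\{b\})$.

Proposition 9 applies to $z\mapsto F(S_z)$. By a union bound over the positions, $v_{ab}$ and $v_{ba}$ are close for all $a\ne b$ in $A$, except with probability $O(L^2K^{-39})=O(K^{-17})$. This event does not depend on the ordering inside $A$. Assume that it holds.

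View $\varphi$ as a vector indexed by the subsets of size $L+t$. For the transposition $\pi$ of $a$ and $b$,

$$\|\varphi-\varphi\circ\pi\|^2=2\|v_{ab}-v_{ba}\|^2\le2\tau\|\varphi\|^2.$$

Permutations of $A$ act isometrically, and each is a product of at most $2L$ transpositions. Thus $\|\varphi-\varphi\circ\pi\|\le 2L\sqrt{2\tau}\,\|\varphi\|\le3K^{-9}\|\varphi\|$ for every permutation $\pi$. The average $\bar\varphi$ of the vectors $\varphi\circ\pi$ has all its entries equal to $P_k(t)$, and

$$\|\varphi-\bar\varphi\|\le3K^{-9}\|\varphi\|\le4K^{-9}\|\bar\varphi\|.$$

By Markov's inequality, $|\varphi(Y)-P_k(t)|>K^{-2}|P_k(t)|$ for at most a fraction $16K^{-14}$ of the sets $Y$ of size $L+t$. Since the ordering inside $A$ is still uniform, $p(x_\omega(tu_k))$ is $\varphi(Y)$ for a uniform such $Y$. ∎

Write $\alpha\approx\beta$ for $\alpha/\beta=1+O(K^{-2})$. Call a seed *good* when the conclusion of Proposition 11 holds for all $k$ and $t$, and that of Proposition 10 holds for all $k$ and all $e=2au_k+bu_{k+1}$ with integers $|a|,|b|\le L/2$. A seed is good except with probability $O(KL\cdot K^{-14}+KL^2\cdot K^{-30})=O(K^{-2})$.

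Since $p$ has no zero, a good seed has nonzero polynomials $P_k$, and

$$P_k(t)\approx p(x_\omega(tu_k))\qquad\text{for integers }|t|\le L. \tag{3}$$

The vectors $tu_{k+1}$ and $2tu_k$ are linked by $|t|$ exchanges, each of which multiplies $p$ by $1+O(K^{-20})$. So, for $k\le K-2$, a good seed also satisfies

$$P_{k+1}(t)\approx P_k(2t)\qquad\text{for integers }|t|\le L/2. \tag{4}$$

### 5.3 Following the Roots across Scales

Let $\xi$ have the Cauchy density $1/(\pi(1+t^2))$. For a nonzero real polynomial $P$ and $r>0$, let

$$\Lambda_P(r)=\mathbb E\log|P(r\xi)|.$$

The law of $r\xi$ is the Poisson kernel of the upper half-plane at the point $\mathrm ir$. If $P$ has leading coefficient $a$ and complex roots $\zeta$, counted with multiplicity, the Poisson formula gives

$$\Lambda_P(r)=\log|a|+\frac12\sum_\zeta\log q_\zeta(r),\qquad q_\zeta(r)=|\zeta|^2+2r|\mathrm{Im}\,\zeta|+r^2. \tag{5}$$

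The next proposition shows that $\Lambda_P$ is controlled by the values of $P$ at integers.

**Proposition 12.** *Let $P,Q$ be nonzero real polynomials of degree at most $3K$, and let $\lambda>0$. Suppose that $|Q(t)|\le\lambda|P(t)|$ for all integers $|t|\le L/2$. Then, for $r\in\{\rho,2\rho\}$,*

$$\Lambda_Q(r)\le\Lambda_P(r)+\log\lambda+O(K^{-3/2}).$$

*Proof.* We first bound the variance of $\log|\xi-\zeta|$ uniformly in $\zeta\in\mathbb C$. Let $Z=|\xi-\zeta|/(1+|\zeta|)$ and $y\ge2$. Since $Z\le1+|\xi|$, we have $\Pr[Z>y]=O(1/y)$. The event $Z<1/y$ confines $\xi$ to an interval of length at most $2(1+|\zeta|)/y$. On this interval $1+|\xi|\ge(1+|\zeta|)/2$, so the density is at most $2/(1+|\zeta|)$ and $\Pr[Z<1/y]\le4/y$. Thus $\log Z$ has exponential tails, and its variance is $O(1)$.

Let $V=\log|Q(r\xi)/P(r\xi)|-\log\lambda$. Up to a constant, $V$ is a signed sum of at most $6K$ terms of the form $\log|\xi-\zeta|$. So its standard deviation is $O(K)$.

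The set $\{t\in\mathbb R:Q(t)^2>\lambda^2P(t)^2\}$ is a union of at most $6K+1$ intervals, and contains no integer of $[-L/2,L/2]$. Each of these intervals therefore meets $[-L/2,L/2]$ in length at most 1. It follows that $\eta=\Pr[V>0]=O(K/r+r/L)=O(K^{-5})$. By the Cauchy–Schwarz inequality,

$$0\ge\mathbb E[V\mathbf 1_{V\le0}]=(1-\eta)\,\mathbb EV-\mathbb E[(V-\mathbb EV)\mathbf 1_{V>0}]\ge(1-\eta)\,\mathbb EV-\sqrt{\eta\,\mathrm{Var}\,V}.$$

Hence $\mathbb EV\le O(K^{-3/2})$. ∎

*Proof of Proposition 3.* Fix a good seed and write $\Lambda_k$ for $\Lambda_{P_k}$. Applying Proposition 12 to (4) in both directions gives

$$\Lambda_{k+1}(r)=\Lambda_k(2r)+O(K^{-3/2})\qquad\text{for }r\in\{\rho,2\rho\}. \tag{6}$$

Let $J_k=\Lambda_k(2\rho)-\Lambda_k(\rho)$. Since $1\le q_\zeta(2\rho)/q_\zeta(\rho)\le4$, each root contributes between 0 and 1 to $J_k$ in (5). In particular, $0\le J_k\le d$.

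*(a)* Use (3) and Proposition 12 to compare $P_0$ and $P_{K-1}$ with the constant polynomial 1. This gives $\Lambda_{K-1}(2\rho)-\Lambda_0(\rho)\le\log W+O(K^{-3/2})$. By (6), the sum of the $J_k$ telescopes:

$$\sum_{k=0}^{K-1}J_k\le\log W+O(K^{-1/2}).$$

If $p(x_k^+)p(x_k^-)<0$, then by (3) the polynomial $P_k$ has a real root $\zeta\in[-1,1]$. In that case

$$J_k\ge\frac12\log\frac{\zeta^2+4\rho^2}{\zeta^2+\rho^2}\ge1-\rho^{-2}.$$

So there are at most $\log W+O(K^{-1/2})$ such scales. Dividing by $K$ and adding the probability $O(K^{-2})$ that the seed is not good proves (a).

*(b)* Let $D_k=\Lambda_k(4\rho)-2\Lambda_k(2\rho)+\Lambda_k(\rho)$. By (6), $J_{k+1}-J_k=D_k+O(K^{-3/2})$. Hence

$$\sum_{k=0}^{K-2}D_k\le d+1. \tag{7}$$

For a root $\zeta$ of $P_k$, let $\kappa_\zeta=\min(|\zeta|,\rho)/\max(|\zeta|,\rho)$. Expanding the products gives

$$q_\zeta(4\rho)q_\zeta(\rho)-q_\zeta(2\rho)^2\ge9|\zeta|^2\rho^2,\qquad q_\zeta(2\rho)\le9\max(|\zeta|,\rho)^2.$$

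By (5), it follows that

$$D_k\ge\frac12\sum_\zeta\log\Big(1+\frac{\kappa_\zeta^2}9\Big)\ge\frac1{18}\sum_\zeta\kappa_\zeta^2\ge0.$$

By (7), all but $O(d^2)$ of the scales $k\le K-2$ satisfy $D_k\le10^{-5}/d$. For these, $\sum_\zeta\kappa_\zeta\le\sqrt{18dD_k}\le0.02$. Both $|\rho-\zeta|$ and $|\rho+\zeta|$ lie between $1-\kappa_\zeta$ and $1+\kappa_\zeta$ times $\max(|\zeta|,\rho)$, so

$$\Big|\ln\Big|\frac{P_k(\rho)}{P_k(-\rho)}\Big|\Big|\le\sum_\zeta\ln\frac{1+\kappa_\zeta}{1-\kappa_\zeta}\le3\sum_\zeta\kappa_\zeta\le0.06.$$

Let $j=\log\rho=6\log K$ and suppose that $k+j\le K-1$. Using (3) once and (4) $j$ times,

$$p(x_{k+j}^\pm)=\big(1+O(K^{-2}\log K)\big)P_k(\pm\rho).$$

As $\exp(0.06)<1.07$, the numbers $|p(x_{k+j}^+)|$ and $|p(x_{k+j}^-)|$ are within a factor $1.1$. A good seed thus has only $O(d^2+\log K)$ exceptional scales, which proves (b). ∎

## 6 Other Related Work

The exact separation of BT from RF in [de Colnet and Marquis, 2023] rests on a lower bound of Goldmann, Håstad and Razborov [1992]. Up to the block size, $lin$ is the threshold function underlying that bound. Sherstov [2013a] used this function to prove that a conjunction of two halfspaces can require polynomial threshold functions of degree $\Omega(\sqrt n)$. He later reached $\Omega(n)$ with other halfspaces [Sherstov, 2013b; 2021]. These results have much better exponents than ours, but they concern representations that are right on every instance. To our knowledge, no polynomial degree bound for two halfspaces, and no exponential separation of BT from RF, was known at constant error.

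The distinction between exact and approximate representation matters. The linear classifier ODD-MAX-BIT needs exponential weights at polylogarithmic degree [Beigel, 1994]. Yet it has a small DNF, so under every distribution it can be approximated with polylogarithmic degree and quasi-polynomial weights [Tarui, 1993]. Kamath, Montasser and Srebro [2020] exhibit an exponential gap of the same kind for linear predictors over feature maps. They also show that strong lower bounds on classification error for arbitrary feature maps would settle open questions in circuit complexity. Our bounds concern the specific features given by trees and by low-degree monomials.

Under the uniform distribution, every linear classifier can be approximated to any fixed error by one with polynomial weights [Servedio, 2007], hence by a small random forest. Diakonikolas and Servedio [2013] extend this to other distributions. They also observe that some distribution forces exponential weights when the approximator is linear and the error is $1/(n+2)$. For networks, the inapproximability of parity by polynomial threshold functions [Aspnes *et al.*, 1994] already yields BT $\not\le_a$ BMP, but with a number of neurons that grows with $n$. Akutsu, Melkman and Takasu [2023] study approximate translations that remove a few trees from a random forest.

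Our proof borrows from several sources. Telescoping random block sums appear in [Sherstov, 2013a]. The idea that a polynomial must grow at each scale is that of [Beigel, 1994]. Charging each root for the scales close to it goes back to Newman [1964]. Proposition 9 is a Boolean relative of the local hyperconcentration of Gaussian polynomials [O'Donnell *et al.*, 2020]. It needs a sensitivity bound that is polynomial in the degree, so the earlier bound of Kane [2014] would not suffice in place of Proposition 1.

## 7 Conclusion & Perspectives

We have shown that, under an explicit distribution, boosted stumps cannot be approximately translated into random forests of polynomial size. Nor can networks with two hidden neurons be approximately translated into boosted trees of polynomial size. In both cases we determined the best achievable fidelity up to a vanishing term.

For XAI purposes, no procedure can guarantee a faithful forest surrogate of polynomial size for every boosted tree and every distribution, even with full knowledge of the distribution. The failure also affects explanations. Each member of a boundary pair is a counterfactual for the other, at distance two. By Proposition 4, a forest with $2^{o(K)}$ nodes misses almost all of these counterfactuals. The same proposition limits quantization: on $lin$ under $\mu$, an ensemble with $2^{o(K)}$ nodes and $b$-bit integer weights has fidelity at most $\frac12+\frac b{2K}+o(1)$. A guarantee for such surrogates must therefore use some assumption on the predictor or on the data.

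One perspective is to find the right exponent of $n$ in Propositions 6 and 8, since ours is certainly far from it. Another is to extend the map of $\le_a$ to compilation languages such as DNNF, to which our polynomial arguments do not apply.

## Appendix: Proof of Proposition 1

The following argument is entirely that of [OpenAI, 2026], in condensed form.

Work on $\{-1,1\}^N$, and add a small positive constant to $Q$ so that it has no zero and the same signs. Let $V_r=\{\sqrt{|Q|}\,u:\deg u\le r\}$. Let $\Pi_r$ be the orthogonal projection onto $V_r\cap V_{r-1}^\perp$, which has rank $\binom Nr$. The matrix $\Gamma=\sum_r(r-N/2)\Pi_r$ has total *mass* $\sum_{x,y}\Gamma_{xy}^2=N2^N/4$.

Multiplication $Z_j$ by $x_j$ is symmetric and maps $V_r$ into $V_{r+1}$, so $\Pi_rZ_j\Pi_s=0$ when $|r-s|>1$. Hence $C_j=\Gamma Z_j-Z_j\Gamma=\sum_{r,s}(r-s)\Pi_rZ_j\Pi_s$ has squared Frobenius norm at most $2^N$. For the unitary $U=\sum_r\mathrm i^r\Pi_r$ we have $2\mathrm iC_j=UZ_jU^*-U^*Z_jU$, so $C_j$ has operator norm at most 1. The entries of $C_j$ are $(y_j-x_j)\Gamma_{xy}$. Thus $\Gamma_{xy}^2\le1/4$ for $x\neq y$, and $\sum\mathrm{dist}(x,y)\Gamma_{xy}^2\le\sum\Gamma_{xy}^2$.

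The last inequality implies that the mass at Hamming distance at least 2 is at most the diagonal mass $m_0$. Let $I$ be the number of ordered adjacent pairs on which $\mathrm{sgn}\,Q$ differs, and let $m_1$ be their mass. Then $N2^N/4\le2m_0+m_1+(N2^N-I)/4$, so $I\le8(m_0+m_1)$.

Let $\Theta$ be multiplication by $\mathrm{sgn}\,Q(x)\prod_jx_j$. Parity is orthogonal to polynomials of degree below $N$, so $\Pi_r\Theta\Pi_s=0$ when $r+s<N-d$. The numbers $2^{-N}\|\Pi_r\Theta\Pi_s\|_F^2$ form the law of a pair $(R,S)$ whose marginals are both $\mathrm{Bin}(N,\frac12)$. The matrix $\Gamma\Theta+\Theta\Gamma=\sum_{r,s}(r+s-N)\Pi_r\Theta\Pi_s$ has entries $\pm2\Gamma_{xy}$ on the diagonal and on the $I$ pairs above. Therefore $4(m_0+m_1)\le2^N\,\mathbb E(R+S-N)^2$.

The variables $\alpha=R-N/2$ and $\beta=N/2-S$ have the same law, and $\beta\le\alpha+d$. With $\psi(t)=t|t|$,

$$\mathbb E(\alpha-\beta)^2\le2\,\mathbb E|\psi(\alpha)-\psi(\beta)|=4\,\mathbb E\max(0,\psi(\beta)-\psi(\alpha))\le4d\,\mathbb E(|\alpha|+|\beta|)\le4d\sqrt N.$$

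So $I\le8d\sqrt N\,2^N$. Dividing by $N2^N$ gives the proposition. ∎

## References

[Akutsu *et al.*, 2023] T. Akutsu, A. A. Melkman, and A. Takasu. On the Trade-off between the Number of Nodes and the Number of Trees in a Random Forest. *CoRR*, abs/2312.11540, 2023.

[Aspnes *et al.*, 1994] J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The Expressive Power of Voting Polynomials. *Combinatorica*, 14(2):135–148, 1994.

[Beigel, 1994] R. Beigel. Perceptrons, PP, and the Polynomial Hierarchy. *Comput. Complex.*, 4:339–349, 1994.

[de Colnet and Marquis, 2023] A. de Colnet and P. Marquis. On Translations between ML Models for XAI Purposes. In *Proc. of IJCAI'23*, 2023.

[Diakonikolas and Servedio, 2013] I. Diakonikolas and R. A. Servedio. Improved Approximation of Linear Threshold Functions. *Comput. Complex.*, 22(3):623–677, 2013.

[Goldmann *et al.*, 1992] M. Goldmann, J. Håstad, and A. A. Razborov. Majority Gates vs. General Weighted Threshold Gates. *Comput. Complex.*, 2:277–300, 1992.

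[Gotsman and Linial, 1994] C. Gotsman and N. Linial. Spectral Properties of Threshold Functions. *Combinatorica*, 14(1):35–50, 1994.

[Guidotti *et al.*, 2019] R. Guidotti, A. Monreale, S. Ruggieri, F. Turini, F. Giannotti, and D. Pedreschi. A Survey of Methods for Explaining Black Box Models. *ACM Computing Surveys*, 51(5):93:1–93:42, 2019.

[Kamath *et al.*, 2020] P. Kamath, O. Montasser, and N. Srebro. Approximate is Good Enough: Probabilistic Variants of Dimensional and Margin Complexity. In *Proc. of COLT'20*, 2020.

[Kane, 2014] D. M. Kane. The Correct Exponent for the Gotsman–Linial Conjecture. *Comput. Complex.*, 23(2):151–175, 2014.

[Minsky and Papert, 1969] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[Newman, 1964] D. J. Newman. Rational Approximation to $|x|$. *Michigan Math. J.*, 11(1):11–14, 1964.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

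[O'Donnell *et al.*, 2020] R. O'Donnell, R. A. Servedio, and L.-Y. Tan. Fooling Gaussian PTFs via Local Hyperconcentration. In *Proc. of STOC'20*, 2020.

[OpenAI, 2026] OpenAI. Average Sensitivity of Polynomial Threshold Functions. Preprint, September 25, 2026. github.com/openai/math.

[Servedio, 2007] R. A. Servedio. Every Linear Threshold Function has a Low-Weight Approximator. *Comput. Complex.*, 16(2):180–209, 2007.

[Sherstov, 2013a] A. A. Sherstov. The Intersection of Two Halfspaces Has High Threshold Degree. *SIAM J. Comput.*, 42(6):2329–2374, 2013.

[Sherstov, 2013b] A. A. Sherstov. Optimal Bounds for Sign-Representing the Intersection of Two Halfspaces by Polynomials. *Combinatorica*, 33(1):73–96, 2013.

[Sherstov, 2021] A. A. Sherstov. The Hardest Halfspace. *Comput. Complex.*, 30, 2021.

[Tarui, 1993] J. Tarui. Probabilistic Polynomials, AC⁰ Functions and the Polynomial-Time Hierarchy. *Theor. Comput. Sci.*, 113(1):167–183, 1993.
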